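# The Feasible Region of a Linear-Quadratic Incentive Constrained Problem Can Be Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider infinite horizon control problems in continuous time with linear dynamics, quadratic adjustment costs, unrestricted control of every state variable, and rational data. There is one incentive compatibility constraint, whose outside option is a quadratic function of the state. If the outside option is convex, its highest sustainable level can be computed in polynomial time. If its Hessian has one negative eigenvalue, the existence of an incentive compatible plan is undecidable (the dimension being part of the input) and that level cannot be approximated. Moreover, for one fixed problem of this kind, no algorithm tells the unit balls contained in the feasible region from those disjoint from it. The technologies in these examples allow growth, at less than half the discount rate. The negative results carry over to constant outside options with nonconcave quadratic payoffs, and to strictly concave payoffs whose outside option is the value function of another strictly concave problem.

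**Key words:** Incentive Constraints, Linear-Quadratic Control, Endogenous State Region, Undecidability.

**Classifications:** (JEL) C61, C63; (AMS) 49N10, 49L20, 03D35.

## 1 Introduction

A planner faces an incentive compatibility constraint when the continuation value of his plan must never fall below an outside option. Suppose that the outside option depends only on the state. Then, by [Barucci, Gozzi and Święch, 1998, Theorem 5.1], the problem is equivalent to a state constrained problem in the region $E$ of those states from which an incentive compatible plan exists. To use this equivalence, or the accompanying characterization of the value function as a minimal supersolution, one has to know $E$. The same authors show that $E$ is convex when the dynamics are linear, the payoff concave and the outside option convex (Proposition 5.5). For a firm with one capital good and quadratic adjustment costs they determine $E$, together with the level of the outside option beyond which it is empty (Proposition 6.4).

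We ask how far this last computation extends when the firm has several capital goods and the outside option is quadratic. One might expect it to extend without limit. The first best investment is constant, and the state can be steered along any smooth path. Moreover, a quadratic problem with a single quadratic constraint is tractable even without convexity, see [Pólik and Terlaky, 2007].

The answer depends on the number of negative eigenvalues of the Hessian of the outside option. If there is none, the highest sustainable level is infinite or is given by a static quadratic problem (Theorem 3.1). If there is one, no algorithm decides whether $E$ is empty, or approximates that level within a prescribed error (Theorem 5.6). There is also a single problem in which membership in $E$ is undecidable, even for points at distance at least one from the boundary (Theorem 5.7). Nonconvex outside options are the usual case in applications, where the outside option is often a concave value function.

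The dynamic programming results of [Rustichini, 1998] and [Barucci, Gozzi and Święch, 1998] characterize the value function but do not address its computability. With finitely many states and a finite horizon, planning under participation constraints takes polynomial time [Zhang et al., 2022]. The closest negative results come from control theory. Stability is undecidable for piecewise affine systems [Blondel et al., 2001], for linear model predictive control [Löfberg, 2026] and for switched linear systems in continuous time [arXiv:2612.44214]. Reachability for discrete time linear systems is undecidable when the control set is a finite union of affine subspaces [Fijalkow et al., 2019]. For continuous time linear systems, [Dantam and Pouly, 2021] prove hardness relative to open problems of Skolem type. These results draw on switching, saturation or restricted controls, none of which is present here. We know of no earlier undecidability result for a fully controlled linear-quadratic problem with one constraint.

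Several ingredients are classical. Reduction from the mortality of counter machines follows [Blondel et al., 2001]. Continuous time simulations of machines appear in [Asarin et al., 1995], and robust simulations in an unbounded space in [Graça et al., 2008]. Our intermediate systems resemble those of [Heemels et al., 2000]. The averaging in Section 3 adapts the golden rule argument of growth theory, see [Gale, 1967].

The new step makes one incentive constraint enforce an arbitrary list of complementarity conditions. The constraint has the form
$$\text{continuation cost}+|\Gamma x|^2\le \text{constant}+y(x)^2,$$
with $\Gamma$ and $y$ linear and $y$ scalar. The technology makes $y$ oscillate, and stopping the oscillation costs more than the constraint allows. Whenever $y$ vanishes, both $\Gamma x$ and the discounted cost of all future control must be bounded. This forces every admissible plan to carry a very precise clock. The double zeros of the clock then test the complementarity conditions one at a time.

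Section 2 sets up the problem and Section 3 treats the convex case. Section 4 encodes counter machines by complementarity conditions. Section 5 contains the main construction and the undecidability theorems. Section 6 applies them to economic models.

## 2 The Problem

Let $A$ be an $n\times n$ matrix and $a\in\mathbb R^n$. The state equation is
$$\dot x(t)=Ax(t)+a+c(t),\qquad x(0)=x_0, \tag{1}$$
where $c$ is any locally square integrable function with values in $\mathbb R^n$. The discount rate is $1$, and the planner maximizes $-w(0)$, where
$$w(t)=\int_t^{+\infty}e^{-(s-t)}|c(s)|^2\,ds$$
is the continuation cost. The first best strategy is $c\equiv0$. Section 6.1 shows that the investment problem takes this form when investment is measured from its first best level.

A strategy, together with its trajectory, is an *admissible plan* if
$$-w(t)\ge D(x(t))\qquad\forall t\ge0. \tag{2}$$
The problem is autonomous, so we may start plans at any time $T\ge0$.

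**Assumption 2.1** *The outside option is $D=D_0+\ell$, where $D_0(x)=\langle Qx,x\rangle-\langle\lambda,x\rangle$, the matrix $Q$ is symmetric and $\ell\in\mathbb R$. The entries of $A,a,Q,\lambda$ are rational.*

Let $E_\ell$ be the set of initial states of admissible plans. It is the set where the constrained value function is finite, and it decreases with $\ell$. The *critical level* is
$$\ell^*=\sup\{\ell:\ E_\ell\ne\emptyset\}.$$
The plan $x\equiv0$ shows that $\ell^*\ge-|a|^2$.

**Remark 2.2** If $\lambda=0$ and $\mu>0$, replacing $(x,c,a,\ell)$ by $(\mu x,\mu c,\mu a,\mu^2\ell)$ preserves admissibility. We call this rescaling by $\mu$. ∎

## 3 Convex Outside Options

Let $\mathcal N$ be the largest $A$-invariant subspace on which $Qx=0$ and $\langle\lambda,x\rangle=0$, and let $\Pi$ be the orthogonal projection on $\mathcal N^\perp$. Then $\Pi A=\Pi A\Pi$, $D(x)=D(\Pi x)$ and $|\Pi c|\le|c|$. Hence $E_\ell$ is nonempty exactly when the same is true for the problem on $\mathcal N^\perp$ with data $\Pi A$ and $\Pi a$. We may therefore assume that $\mathcal N=\{0\}$.

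**Theorem 3.1** *Let Assumption 2.1 hold, with $Q$ positive semidefinite and $\mathcal N=\{0\}$.*

*(i) If $\ker Q$ contains an eigenvector of $A$ with a real nonnegative eigenvalue, then $E_\ell\neq\emptyset$ for every $\ell$.*

*(ii) Otherwise $E_\ell\ne\emptyset$ if and only if $\ell\le-\min_x\{|Ax+a|^2+D_0(x)\}$.*

*Consequently, whenever $Q$ is positive semidefinite, $\ell^*$ is rational or $+\infty$ and can be computed in polynomial time.*

**Proof.** In case (i) let $Av=\omega v$, $Qv=0$, $\omega\ge0$. Since $\mathcal N=\{0\}$ we can normalize $\langle\lambda,v\rangle=1$. The plan $c\equiv-a$, $x(t)=Re^{\omega t}v$ is admissible for large $R$.

In case (ii) the matrix $A^\top A+Q$ is positive definite, so the minimum is attained. Staying at the minimum point proves sufficiency.

For necessity take an admissible plan and put $S=1-\ell+\langle\lambda,x\rangle$. By (2), $S\ge1+w+\langle Qx,x\rangle$. Since $\mathcal N=\{0\}$, the map
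$$v\mapsto\int_0^1\big(|Q^{1/2}e^{sA}v|+|\langle\lambda,e^{sA}v\rangle|\big)ds$$
is a norm. Also $x(t+s)=e^{sA}x(t)+O(1+\sqrt{w(t)})$ for $s\in[0,1]$. Hence
$$|x(t)|\le CS(t)+C\int_t^{t+1}S. \tag{3}$$

The state grows at most exponentially, so $\omega=\limsup_{T\to\infty}T^{-1}\log\int_T^{T+1}S$ lies in $[0,+\infty)$. Given $\varepsilon\in(0,1)$, choose $T$ with $\int_T^{T+1}S\ge e^{(\omega-\varepsilon/2)T}$. Let $\psi$ be the multiple of $e^{-\omega t-\varepsilon|t-T|}$ with $\int_0^\infty\psi S=1$. Then $|\psi'+\omega\psi|\le\varepsilon\psi$ a.e., and $\psi(0)\le e^{\omega+1-\varepsilon T/2}\le\varepsilon$ if $T$ is chosen large.

Write $[h]=\int_0^\infty\psi h$. By (3), $[1+w+|x|]$ is bounded uniformly in $\varepsilon$. In particular, boundary terms vanish along a sequence of times when we integrate by parts. Using (1) and $|c|^2=w-\dot w$ we obtain
$$\omega[1]=O(\varepsilon),\qquad \omega[x]=A[x]+[1]a+[c]+O(\varepsilon),\qquad [|c|^2]\le[w]+O(\varepsilon).$$
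Let $(\iota,\bar x,\bar c,\bar w)$ be a limit point of $([1],[x],[c],[w])$ as $\varepsilon\to0$. Then $\omega\iota=0$ and $\omega\bar x=A\bar x+\iota a+\bar c$. The Cauchy-Schwarz inequality, (2) and $[S]=1$ give
$$|\bar c|^2\le\iota\bar w,\qquad \langle Q\bar x,\bar x\rangle\le\iota\big(\langle\lambda,\bar x\rangle-\ell\iota-\bar w\big),\qquad (1-\ell)\iota+\langle\lambda,\bar x\rangle=1 .$$
If $\iota=0$, then $\bar x\ne0$, $Q\bar x=0$ and $A\bar x=\omega\bar x$, which is excluded in case (ii). So $\iota>0$ and $\omega=0$, and $x=\bar x/\iota$ satisfies $|Ax+a|^2+D_0(x)+\ell\le0$.

The subspace $\mathcal N$ and the minimum are found by rational linear algebra. To test (i), apply Sturm's theorem to the characteristic polynomial of $A$ on the largest invariant subspace of $\ker Q$. ∎

## 4 Counter Machines and Complementarity Conditions

A *counter machine* has counters $\nu=(\nu_1,\dots,\nu_L)\in\mathbb N^L$, where $0\in\mathbb N$, and finitely many instructions of the following three types:

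- halt;
- add one to $\nu_i$ and go to a given instruction;
- if $\nu_i=0$ go to a given instruction, otherwise subtract one from $\nu_i$ and go to a given instruction.

A *configuration* $\kappa=(q,\nu)$ consists of an instruction and values of the counters. The machine is *mortal* if its run from every configuration is finite. We use two known facts.

**(F1)** [Minsky, 1967] There are a counter machine and a computable sequence of configurations $\kappa_j$ such that the run from $\kappa_j$ is finite exactly when the $j$-th Turing machine halts on the empty tape.

**(F2)** Mortality of counter machines is undecidable [Blondel et al., 2001], and indeed $\Pi^0_2$-complete [Kurtz and Simon, 2007].

We attach a directed graph to a machine. The instructions are vertices. Each branch of an instruction $q$, leading to $q'$, becomes a path $q\to p\to p'\to q'$ through two new vertices. The vertex $p$ carries the test of the branch ($\nu_i=0$ or $\nu_i\ge1$), if there is one. Each edge $\gamma$ carries a vector $d_\gamma\in\{-1,0,1\}^L$. This is the change of the counters on a middle edge, and zero on the other edges. There are no loops, and two distinct edges have at most one common endpoint.

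A *position* is a pair $(q,\nu)$, where $q$ is a vertex and $\nu\in\mathbb N^L$ passes its test. A *move* leads from a position $(p,\nu)$ to a position $(q,\nu+d_\gamma)$ along an edge $\gamma$ from $p$ to $q$. At most one move starts from each position, and the sequences of moves reproduce the runs of the machine.

Write $2^\nu=(1,2^{\nu_1},\dots,2^{\nu_L})$, with components numbered from $0$, and let $G_\gamma=4\,\mathrm{diag}(2^{d_\gamma})$. Let $z\in\mathbb R^m$ consist of three scalars $z_0,z_1,z_2$, a *stock* $r^q\in\mathbb R^{L+1}$ for each vertex, and a *flow* $v^\gamma\in\mathbb R^{L+1}$ and a vector $b^\gamma\in\mathbb R^{L+1}$ for each edge. Let $\dot z=Nz$ be the system
$$\dot z_0=z_1,\quad\dot z_1=z_2,\quad\dot z_2=0,$$
$$\dot r^q=\sum_{\gamma\text{ into }q}G_\gamma v^\gamma-\sum_{\gamma\text{ out of }q}v^\gamma,\qquad\dot v^\gamma=b^\gamma,\qquad\dot b^\gamma=0 .$$
Then $N^3=0$. Consider the following conditions, for all indices $i,j$:
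$$\min(v_i^\gamma,v_j^{\gamma'})=0\ \text{ if }\gamma\ne\gamma',\qquad \min(v_i^\gamma,r_j^q)=0\ \text{ if $q$ is not an endpoint of }\gamma; \tag{4}$$
$$0\le r_0^q\le r_i^q,\qquad r_i^q\le r_0^q\ \text{ if $q$ tests }\nu_i=0,\qquad r_i^q\ge2r_0^q\ \text{ if $q$ tests }\nu_i\ge1; \tag{5}$$
$$0\le z_0\le\sum_q r_0^q. \tag{6}$$
An inequality $u\ge0$ can be written $\min(u,0)=0$. Thus (4)–(6) say that $\min(u(z),u'(z))=0$ for a finite list of *pairs* $(u,u')$ of rational linear forms.

For a configuration $\kappa=(q,\nu)$ and $T>0$, let $z^{\kappa,T}$ be the point with $(z_0,z_1,z_2)=(T^2,2T,2)$, $r^q=4T^2\,2^\nu$, and all other coordinates zero.

**Lemma 4.1** *There is a constant $C$, depending only on the machine, with the following property. If the run from $\kappa=(q,\nu)$ is infinite and $T\ge C|2^\nu|$, then there is a smooth curve $z$ on $[T,+\infty)$ which starts at $z^{\kappa,T}$, satisfies (4)–(6), and has*
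$$z_0(t)=t^2,\qquad |z(t)|\le t^3,\qquad|\dot z-Nz|\le C|2^\nu|/T.$$

**Proof.** Let $(q_j,\nu^j)$, $j\ge0$, be the successive positions and $\gamma_j$ the edges used. Put $t_j=2^jT$ and $\mathbf r_j=4t_j^2\,2^{\nu^j}$. Then $\mathbf r_{j+1}=G_{\gamma_j}\mathbf r_j$ and $|\mathbf r_j|\le4t_j^3|2^\nu|/T$.

Fix a smooth nondecreasing function $\chi$ on $[0,1]$, equal to $0$ near $0$ and to $1$ near $1$. Let $\chi_j(t)=\chi(t/t_j-1)$. On $[t_j,t_{j+1}]$ set
$$r^{q_j}=(1-\chi_j)\mathbf r_j,\quad r^{q_{j+1}}=\chi_j\mathbf r_{j+1},\quad v^{\gamma_j}=\dot\chi_j\mathbf r_j,\quad b^{\gamma_j}=\ddot\chi_j\mathbf r_j .$$
Set $(z_0,z_1,z_2)=(t^2,2t,2)$ and let the other coordinates vanish. Conditions (4) and (5) hold by construction, and (6) holds because $4t_j^2\ge t^2$. The only nonzero block of $\dot z-Nz$ is $\chi_j'''\mathbf r_j$. The estimates follow from the bound on $\mathbf r_j$. ∎

We need the converse for curves which satisfy the conditions only approximately.

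**Definition 4.2** *A locally absolutely continuous curve $z$ on $[t_1,+\infty)$ is an $M$-solution if, for all $t\ge t_1$ and all pairs $(u,u')$,*

*(a) $\int_t^{t+1}|\dot z-Nz|\le M$ and $z_0(t)\ge t^2/M$;*

*(b) one of the functions $|u(z)|$, $|u'(z)|$ is at most $M$ on the whole of $[t,t+1]$;*

*(c) $u(z(t))\ge-Mt$ and $u'(z(t))\ge-Mt$.*

**Lemma 4.3** *Let $z$ be an $M$-solution on $[t_1,+\infty)$, where $t_1$ exceeds a constant depending only on the machine and on $M$. Then the machine is not mortal. If, in addition, the stocks at time $t_1$ are within $Mt_1$ of those of some $z^{\kappa,T}$, then the run from $\kappa$ is infinite.*

**Proof.** By (a), (c) and (6),
$$\sum_q r_0^q(t)\ge t^2/(2M). \tag{7}$$
Divide $[t_1,+\infty)$ into consecutive closed unit intervals. Call $\gamma$ *active* in one of them if a component of $v^\gamma$ exceeds $M$ in absolute value somewhere in it. In that case, by (b) and (4), all other flows and all stocks away from the endpoints of $\gamma$ have components bounded by $M$ on that interval.

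For an edge $\gamma$ from $p$ to $q$ put $\mu_\gamma=r^p+G_\gamma^{-1}r^q$. The flow $v^\gamma$ cancels in $\dot\mu_\gamma$. So over $h$ consecutive intervals in which no edge other than $\gamma$ is active, $\mu_\gamma$ and the stocks away from $\gamma$ change by $O(h)$. If no edge is active, all stocks change by $O(h)$. The constants depend only on the machine and on $M$.

If at most one edge were ever active after some time, these bounds and $r_0^q\ge-Mt$ would give $\sum_qr_0^q=O(t)$, contrary to (7). We can therefore define an infinite sequence of times as follows. Let $s_0$ be the left endpoint of the first interval with an active edge $\gamma_0$. Let $s_j$ be the left endpoint of the first interval after $s_{j-1}$ with an active edge $\gamma_j\ne\gamma_{j-1}$.

Let $j\ge1$. No edge is active between $s_j$ and the last preceding interval in which $\gamma_{j-1}$ is active. Hence at time $s_j$ every stock is $O(s_j-s_{j-1})$, unless it sits at a common endpoint of $\gamma_{j-1}$ and $\gamma_j$. By (7) such an endpoint $q_j$ exists, and it is unique. By (7), (c) and (5), all components of $\mathbf r_j=r^{q_j}(s_j)$ are at least $s_j^2/(3M)$.

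Comparing $\mu_{\gamma_j}$ at times $s_j$ and $s_{j+1}$ gives
$$\mathbf r_{j+1}=G_{\gamma_j}^{\epsilon_j}\mathbf r_j+O(s_{j+1}-s_{j-1}). \tag{8}$$
Here $\epsilon_j=1$ if $\gamma_j$ goes from $q_j$ to $q_{j+1}$, $\epsilon_j=-1$ if it goes the other way, and $\epsilon_j=0$ if $q_j=q_{j+1}$. Take logarithms in (8), component by component. The errors add up to $O(1/t_1)$, because
$$\sum_{j\ge1}\frac{s_{j+1}-s_{j-1}}{s_{j+1}^2}\le2\int_{t_1}^\infty\frac{dt}{t^2}.$$

Put $\hat\nu^j_i=\log_2(\mathbf r_{j,i}/\mathbf r_{j,0})$. Let $\nu^1$ be an integer vector nearest to $\hat\nu^1$, and let $\nu^{j+1}=\nu^j+\epsilon_jd_{\gamma_j}$. Then $|\nu_i^j-\hat\nu_i^j|\le\frac12+O(1/t_1)$ for all $i,j$. By (c) and (5), $\hat\nu^j$ is nonnegative and passes the test at $q_j$, up to errors $O(1/t_1)$. Being an integer vector, $\nu^j$ has these properties exactly. So each $(q_j,\nu^j)$ is a position. Consecutive ones are equal or are joined by a move, forwards or backwards according to $\epsilon_j$.

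Let $H_j\in\mathbb N\cup\{+\infty\}$ be the number of successive moves that can be made from $(q_j,\nu^j)$. Then $H_{j+1}=H_j-\epsilon_j$. On the other hand
$$2\sum_{1\le i<j}\epsilon_i=\log_2(\mathbf r_{j,0}/\mathbf r_{1,0})+O(1)\to+\infty .$$
Since $H_j\ge0$, we must have $H_1=+\infty$, and the machine is not mortal.

For the last claim let $\kappa=(q_0,\nu^0)$ and $s_{-1}=0$. At time $s_0$ the stocks are within $O(s_0)$ of those of $z^{\kappa,T}$. By (7), $q_0$ is then an endpoint of $\gamma_0$ and $\hat\nu^0=\nu^0+O(1/t_1)$. Also (8) holds for $j=0$, with relative error $O(1/t_1)$. Starting the argument from $\nu^0$ gives $H_0=+\infty$. ∎

## 5 Outside Options with One Concave Direction

We now replace all of (4)–(6) by the single constraint (2). Section 5.1 defines the data. Section 5.2 shows that every admissible plan contains an $M$-solution. Section 5.3 builds admissible plans from infinite runs, and Section 5.4 proves the theorems.

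### 5.1 Construction of the data

Each pair $(u,u')$ gives two *gates*, $(u,u-u')$ and $(u',u'-u)$. List all gates as $(u_j,\xi_j)$, $j=1,\dots,K$. If $z$ satisfies (4)–(6), then
$$|u_j(z)|\le\xi_j(z)^+,\qquad j=1,\dots,K. \tag{9}$$

Let $\mathcal T_d$ be the space of real trigonometric polynomials of degree at most $d$. We identify its dual $\mathcal T_d^*$ with the Euclidean space $\mathbb R^{2d+1}$ through the values on $1,\cos\theta,\sin\theta,\dots$. Define
$$\langle\delta_\theta,h\rangle=h(\theta),\qquad\langle\delta'_\theta,h\rangle=h'(\theta),\qquad\langle\Omega X,h\rangle=\langle X,h'\rangle .$$
Then $|\delta_\theta|^2=d+1$, and $\Omega$ is a skew-symmetric integer matrix. The $2\pi$-periodic group $e^{s\Omega}$ sends $\delta_\theta,\delta'_\theta$ to $\delta_{\theta+s},\delta'_{\theta+s}$. Products are defined by $\langle gX,h\rangle=\langle X,gh\rangle$. On $\mathcal T_d^*\otimes\mathbb R^m$ these operations act on the first factor, while $N$ acts on the second and commutes with them.

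Let $e^{i\vartheta}=(3+4i)/5$, which is not a root of unity. Working modulo $2\pi$, put
$$\theta_j=2^j\vartheta,\qquad Z=\{\theta_1,\dots,\theta_{K+2}\},\qquad\alpha=\theta_{K+1},\quad\beta=\theta_{K+2}.$$
These angles have rational sines and cosines, and $0\notin Z$. Distinct ordered pairs of distinct points of $Z$ have distinct differences. Define
$$g(\theta)=\big[\sin(\theta-\alpha)+\sin(\beta-\theta)+\sin(\alpha-\beta)\big]\prod_{j=1}^K\big(1-\cos(\theta-\theta_j)\big).$$
This polynomial has degree $K+1$. It has simple zeros at $\alpha,\beta$, double zeros at $\theta_1,\dots,\theta_K$, and no other zeros. Let $\varsigma_j=\pm1$ be its sign near $\theta_j$, for $j\le K$.

Choose a strictly positive trigonometric polynomial $P$, with rational coefficients, such that $Pg$ has mean zero. To find one, take an integer $B>\max|g|$. Since $g$ changes sign, for large $i$ the means of $(B+g)^ig$ and $(B-g)^ig$ are rational numbers of opposite signs. A positive combination of $(B\pm g)^i$ will then do.

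Next choose trigonometric polynomials $U,\xi$, whose coefficients are rational linear forms on $\mathbb R^m$, such that
$$U(\theta_j)=u_j,\quad\xi(\theta_j)=\varsigma_j\xi_j\quad(j\le K),\qquad U=\xi=0\ \text{ at }\alpha,\beta,$$
$$\xi(0)=\xi'(0)=0,\qquad\int_0^{2\pi}P\xi=0 .$$
To obtain them, interpolate using the products of the factors $1-\cos(\theta-\theta')$ over $\theta'\in(Z\cup\{0\})\setminus\{\theta_j\}$. Then correct the mean of $P\xi$ by adding to $\xi$ a constant form times $g^2(1-\cos\theta)$.

Fix $d_1\ge\max(\deg P,K+3)$ and $d_2\ge\max(d_1+\deg\xi,\deg U)$. Multiplying $P$ by an integer, we may assume that $P\ge2\sqrt{d_1+1}+2$.

The state is $x=(X,\Xi,\sigma,\tau)$, where $X\in\mathcal T^*_{d_1+K+1}$, $\Xi\in\mathcal T^*_{d_2+K+1}\otimes\mathbb R^m$ and $\sigma,\tau\in\mathbb R$. The variable $X$ will be the clock, $\Xi$ will carry the machine, and $\tau$ is a trend which forces the machine to advance. The state equation is
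$$\dot X=(\Omega+\tfrac14)X+c_X,\qquad\dot\Xi=(\Omega+N)\Xi+c_\Xi,\qquad\dot\sigma=2+c_\sigma,\qquad\dot\tau=\sigma+c_\tau. \tag{10}$$
This defines $A$ and $a$. The eigenvalues of $A$ have real part $0$ or $1/4$.

We pair $\Xi$ with form-valued polynomials by summing over components, so that $\langle\delta_\theta\otimes z,U\rangle=U(\theta)z$. Define $\xi\Xi\in\mathcal T_{d_1}^*$ by $\langle\xi\Xi,h\rangle=\langle\Xi,h\xi\rangle$. The following are rational linear functions of $x$:
$$z=\langle\Xi,1\rangle\in\mathbb R^m,\qquad Y=gX+\xi\Xi\in\mathcal T_{d_1}^*,\qquad y=\langle Y,P\rangle,$$
$$\Gamma x=\big(Y,\ g\Xi,\ \langle\Xi,U\rangle,\ \tau-z_0\big),$$
where $g\Xi\in\mathcal T^*_{d_2}\otimes\mathbb R^m$. Put $C_0=\|y\|e^{8\pi\|A\|+4\pi}$, and take any rational $\eta>0$ with $2e^{8\pi}C_0^2\eta\le1$. The outside option is
$$D(x)=\eta\big(|\Gamma x|^2-y^2\big)-k,\qquad 0<k\le10^{-12}. \tag{11}$$
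Its quadratic part is nonnegative on the hyperplane $y=0$ and negative at $(\delta_0,0,0,0)$. So $Q$ has exactly one negative eigenvalue. The data $A,a,Q$ can be computed from the machine.

**Lemma 5.1** *Let $d\ge2K+4$ and let $W$ be a nonzero element of $\mathcal T_d^*$ or of $\mathcal T^*_d\otimes\mathbb R^m$.*

*(i) If $g\,e^{s\Omega}W=0$ for two values of $s$ that are distinct modulo $2\pi$, then $W=\delta_\phi\otimes z+\delta_\phi'\otimes z'$ for some $\phi,z,z'$. Moreover $g\,e^{s\Omega}W\neq0$ whenever $\phi+s\notin Z$.*

*(ii) If $gW=g\,e^{(\beta-\alpha)\Omega}W=0$, then $W=\delta_\alpha\otimes z$ for some $z$.*

**Proof.** By Hermite interpolation, the functionals $\delta_\theta,\delta_\theta'$ at any $2K+4$ distinct points are linearly independent on $\mathcal T_d$. Multiplication by $g$ is injective from $\mathcal T_{d-K-1}$ to $\mathcal T_d$, so the kernel of $X\mapsto gX$ has dimension $2K+2$. It is therefore spanned by the $\delta_\theta$, $\theta\in Z$, and the $\delta'_{\theta_j}$, $j\le K$.

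If $s_1,s_2$ are the two values in (i), independence shows that $W$ is supported in $(Z-s_1)\cap(Z-s_2)$. This set has at most one point, because the differences in $Z$ are distinct. The last assertion of (i) also follows from independence. In (ii) the point is $\alpha$, where the kernel contains no derivative term. ∎

### 5.2 Properties of admissible plans

Consider an admissible plan for (10)–(11) on $[T,+\infty)$. The constraint implies
$$w\le k+\eta y^2,\qquad|\Gamma x|\le|y|+\eta^{-1/2}. \tag{12}$$

**Lemma 5.2** *There is a constant $C$, depending only on an upper bound for $w(T)$, such that*
$$w(t)\le C,\qquad\int_T^t|c|\le t-T+C\qquad\forall t\ge T.$$

**Proof.** Let $y^0(s)$ be the value of $y$ at time $t+s$ along the trajectory which starts from $x(t)$ with zero control. Since $Pg$ and $P\xi$ have mean zero, $y^0$ is a linear combination of functions $e^{s/4}e^{i\omega s}$ and $s^je^{i\omega s}$, with $j\le2$ and $\omega$ a nonzero integer.

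The operator $h\mapsto\int_0^{2\pi}e^{-s/4}h(\cdot+s)\,ds$ annihilates the functions of the first kind. The cube of $h\mapsto\int_0^{2\pi}h(\cdot+s)\,ds$ annihilates those of the second kind. These operators commute and have positive kernels, so $y^0$ vanishes at some $s\in[0,8\pi]$.

Variation of constants and the Cauchy-Schwarz inequality then give $|y(t+s)|\le C_0\sqrt{w(t)}$. Since $e^{-t}w(t)$ is nonincreasing, (12) yields
$$w(t+8\pi)\le e^{8\pi}w(t+s)\le e^{8\pi}k+\tfrac12w(t).$$
Hence
$$w(t)\le2e^{8\pi}k+2^{-\lfloor(t-T)/(8\pi)\rfloor}e^{8\pi}w(T).$$
The second estimate follows from $\int_t^{t+1}|c|\le\sqrt{e\,w(t)}$ and $2e^{8\pi+1}10^{-12}<1$. ∎

In particular,
$$\sigma(t)\ge\sigma(T)+t-T-C,\qquad\tau(t)\ge\tau(T)+\int_T^t\sigma-(t-T)-C. \tag{13}$$
Thus $\tau(t)\ge t^2/2-O(t)$. Since $N^3=0$, we also have $\Xi=O(t^3)$ and $N^2\Xi=O(t)$.

**Lemma 5.3** *There are $R\ne0$ and $\phi$ such that*
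$$|X(t)-Re^{t/4}\delta_{t+\phi}|\le C\qquad\forall t\ge T,$$
*where $C$ depends only on an upper bound for $w(T)$.*

**Proof.** By Lemma 5.2, for a suitable $X_\infty$ we can write
$$X(t)=e^{t/4}e^{t\Omega}X_\infty-\int_t^\infty e^{(t-s)(\Omega+1/4)}c_X(s)\,ds,$$
and the integral is bounded as required. It remains to identify $X_\infty$.

Suppose first that $X_\infty=0$. Then $X$ is bounded, and (12) gives
$$\max\big(|g\Xi|,|\tau-z_0|\big)\le|\langle\Xi,P\xi\rangle|+O(1).$$
Since $\tau\to+\infty$, it follows that $|\Xi|\to+\infty$. Let $W_0$ be a limit point of $\Xi(t)/|\Xi(t)|$. For fixed $s\ge0$ we have $\Xi(t+s)=e^{s(\Omega+N)}\Xi(t)+O(1)$, so
$$|g\,e^{s(\Omega+N)}W_0|\le|\langle e^{s(\Omega+N)}W_0,P\xi\rangle| .$$
Let $W=N^iW_0$, with $i$ maximal such that $W\ne0$. Replace $s$ by $s+2\pi j$, divide by $j^i$ and let $j\to\infty$. We obtain
$$|g\,e^{s\Omega}W|\le|\langle e^{s\Omega}W,P\xi\rangle|\qquad\forall s.$$
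The periodic function $\langle e^{s\Omega}W,P\xi\rangle$ has mean zero, so it has at least two zeros modulo $2\pi$. Hence Lemma 5.1(i) applies to $W$. At $s=-\phi$ the right hand side vanishes, because $\xi(0)=\xi'(0)=0$. The left hand side does not, because $0\notin Z$. This contradiction shows that $X_\infty\ne0$.

Now evaluate $|Y|\le|y|+\eta^{-1/2}$ at $t=s+2\pi j$, divide by $e^{t/4}$ and let $j\to\infty$. This gives
$$|g\,e^{s\Omega}X_\infty|\le|\langle e^{s\Omega}X_\infty,Pg\rangle|\qquad\forall s.$$
Since $Pg$ has mean zero, Lemma 5.1(i) applies again. It shows that $X_\infty=R\delta_\phi+R'\delta'_\phi$ and that $RPg+R'(Pg)'$ has no zero outside $Z$. If $R'\ne0$, Rolle's theorem for $e^{R\theta/R'}Pg$, between two consecutive zeros of $g$, produces such a zero. So $R'=0$. ∎

**Lemma 5.4** *Suppose that an admissible plan satisfies, for some $M,R,\phi$ with $|R|\ge1/M$ and all $t\ge T$,*
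$$w\le M,\quad|\Xi|\le Mt^3,\quad|N^2\Xi|\le Mt,\quad\tau\ge t^2/M,\quad|X-Re^{t/4}\delta_{t+\phi}|\le M. \tag{14}$$
*There are $T_M$ and $M'$, depending only on the data and on $M$, such that $z=\langle\Xi,1\rangle$ is an $M'$-solution on $[T+8,+\infty)$ if $T\ge T_M$.*

**Proof.** All constants below depend only on the data and on $M$. On an interval of bounded length, the trajectory differs by $O(1)$ from a trajectory with zero control. Moreover $\dot z-Nz=\langle c_\Xi,1\rangle$, which gives the first half of (a). By (14),
$$y(t)=Re^{t/4}(Pg)(t+\phi)+\langle\Xi(t),P\xi\rangle+O(1). \tag{15}$$
Suppose that $t\ge T+1$ and $t+\phi\in Z$. At the times $t\pm t^{-4}$ the first term of (15) is at least $e^{t/4}t^{-8}/C$ in absolute value, so it determines the sign of $y$. Between these two times $\Xi$ varies by $O(1)$.

*Step 1: the simple zeros.* If $t\ge T+1$ and $t+\phi\in\{\alpha,\beta\}$, then $y$ vanishes at some $t'$ with $|t'-t|\le t^{-4}$. By (12), $\Gamma x(t')=O(1)$. Therefore
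$$g\Xi(t)=O(1),\qquad\tau(t')-z_0(t')=O(1).$$
On intervals of bounded length, $\tau-z_0$ is within $O(1)$ of a polynomial of degree at most two. Three consecutive times $t'$ associated with $\alpha$ bound this polynomial. So $z_0=\tau+O(1)$ everywhere, which completes (a).

Now let $t+\phi=\alpha$, and let $h\in(0,2\pi)$ be congruent to $\beta-\alpha$. We have $g\Xi(t+h)=O(1)$ and $\Xi(t+h)=e^{hN}e^{h\Omega}\Xi(t)+O(1)$. Hence both $g\Xi(t)$ and $g\,e^{h\Omega}\Xi(t)$ are $O(1)$. By Lemma 5.1(ii), $\Xi(t)$ is within $O(1)$ of the subspace $\delta_\alpha\otimes\mathbb R^m$. Propagating this over intervals of bounded length gives
$$\Xi(t)=\delta_{t+\phi}\otimes z(t)+O(1)\qquad\forall t\ge T. \tag{16}$$

*Step 2: the double zeros.* Let $\varsigma$ be the sign of $R$, and put $\hat z=\varsigma z$. We claim that, for $j\le K$,
$$|u_j(\hat z(t))|\le C\,\xi_j(\hat z(t))^++C\qquad\text{if } t\ge T+1,\ t+\phi=\theta_j. \tag{17}$$
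At such a time (15) and (16) give
$$\varsigma\varsigma_j\,y(t)=P(\theta_j)\,\xi_j(\hat z(t))+O(1),\qquad\langle\Xi(t),U\rangle=u_j(z(t))+O(1).$$
If $\varsigma\varsigma_jy(t)\ge0$, then $|y(t)|\le C\xi_j(\hat z(t))^++C$, and (17) follows from (12). Otherwise $y$ vanishes somewhere in $(t,t+t^{-4})$, since $\varsigma\varsigma_jy(t+t^{-4})>0$. At that zero $\langle\Xi,U\rangle=O(1)$ by (12). Thus $u_j(z(t))=O(1)$, and (17) holds again.

*Step 3: the remaining times.* Fix $t\ge T+8$ and a pair $(u,u')$. On $I=[t-2\pi,t+22\pi]$ we have $\hat z=p+O(1)$, where $p(s)=e^{(s-t)N}\hat z(t)$ has degree at most two and $|p''|\le Mt$. The polynomial $(u-u')(p)$ does not change sign on some subinterval of $I$ of length $8\pi$. By symmetry we may assume that it is nonpositive there.

Then (17), for the gate $(u,u-u')$, gives $u(p)=O(1)$ at three times spaced by $2\pi$. Hence $u(p)=O(1)$ on all of $I$. This proves (b) for $\hat z$, and the first inequality of (c).

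For the other gate, (17) now reads $|u'(p)|\le Cu'(p)^++C$. So $u'(p)\ge-C$ at the times in $I$ at which that gate is tested. The time $t$ lies between two consecutive ones, and the bound on $p''$ gives $u'(p(t))\ge-Ct$. Thus $\hat z$ satisfies (b) and (c).

Finally, $(z_0,0)$ is one of the pairs, so $\varsigma z_0\ge-Ct$. Since $z_0\ge t^2/M-C$, we conclude that $\varsigma=1$. ∎

### 5.3 Existence of admissible plans

For a configuration $\kappa$ and a positive integer $T$, consider the rational point
$$x^{\kappa,T}=\big(2^T\delta_\alpha,\ \delta_\alpha\otimes z^{\kappa,T},\ 2T,\ T^2\big).$$
At this point $y=0$, because $g$ and $\xi$ vanish at $\alpha$.

**Lemma 5.5** *There are a rational $\varepsilon\in(0,1)$ and a constant $C_1$, depending only on the data (including $k$), with the following property. If the run from $\kappa=(q,\nu)$ is infinite and $T\ge C_1|2^\nu|$, then the ball $B(x^{\kappa,T},\varepsilon)$ is contained in $E_{-k}$.*

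**Proof.** Take $z$ from Lemma 4.1. For $t\ge T$ put $\theta=\alpha+t-T$ and $R(t)=2^Te^{(t-T)/4}\ge e^{t/4}$, and set
$$x(t)=\big(R(t)\delta_\theta,\ \delta_\theta\otimes z(t),\ 2t,\ t^2\big).$$
This solves (10) with $c_\Xi=\delta_\theta\otimes(\dot z-Nz)$ and the other controls equal to zero. With $\zeta=R(t)g(\theta)+\xi(\theta)z$ we have
$$y=P(\theta)\zeta,\qquad\Gamma x=\big(\zeta\delta_\theta,\ g(\theta)\delta_\theta\otimes z,\ U(\theta)z,\ 0\big).$$
We claim that, for large $T$,
$$\sqrt{d_2+1}\,|g(\theta)|\,|z|+|U(\theta)z|\le|\zeta|+C/t. \tag{18}$$
If $\theta$ is at distance at least $t^{-4}$ from $Z$, then $|\zeta|\ge e^{t/4}t^{-8}/C-Ct^3$, while the left hand side is $O(t^3)$. Otherwise $|g(\theta)||z|\le C/t$. Near $\alpha$ and $\beta$ we also have $|U(\theta)z|\le C/t$. Near $\theta_j$, $j\le K$, we use (9) and $\varsigma_jg(\theta)\ge0$ to get
$$|U(\theta)z|\le\xi_j(z)^++C/t\le(\varsigma_j\zeta)^++C'/t .$$
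This proves (18). By the lower bound on $P$, it follows that $|\Gamma x|\le\frac12|y|+C/t$.

Given $h$ with $|h|\le\varepsilon$, replace $x(t)$ by $x(t)+(T+1-t)^+h$. This changes the control by $O(\varepsilon)$, and the new trajectory satisfies $|\Gamma x|\le\frac12|y|+C(\varepsilon+1/T)$. Along it,
$$w+\eta\big(|\Gamma x|^2-y^2\big)\le C\big(\varepsilon+|2^\nu|/T\big)^2 .$$
The right hand side is at most $k$ if $\varepsilon$ is small and $C_1$ is large. ∎

### 5.4 The undecidability results

Let $\mathcal P$ be the class of data satisfying Assumption 2.1 for which $\lambda=0$, $Q$ has exactly one negative eigenvalue, and the eigenvalues of $A$ have real part less than $1/2$.

**Theorem 5.6** *From a counter machine one can compute data in $\mathcal P$ such that:*

*(i) if the machine is not mortal, then $E_\ell$ has nonempty interior for every $\ell<0$;*

*(ii) if the machine is mortal, then $E_{-1}=\emptyset$.*

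*Hence the question whether $E_{-1}\ne\emptyset$ is undecidable on $\mathcal P$, and indeed $\Sigma_2^0$-hard. No algorithm approximates $\ell^*$ within a prescribed additive error on $\mathcal P$.*

**Proof.** Use the data (10)–(11). If the machine has an infinite run, Lemma 5.5 shows that $E_{-k}$ contains a ball for every $k\in(0,10^{-12}]$.

Conversely, let a plan be admissible for $k=10^{-12}$. By Lemmas 5.2 and 5.3 and by (13), there is an $M$ such that (14) holds for all large $t$. Lemma 5.4 gives an $M'$-solution on $[T+8,+\infty)$ for every large $T$. By Lemma 4.3 the machine is not mortal.

Rescaling by $10^6$ gives (i) and (ii), and (F2) gives the hardness statement. We have $\ell^*\ge0$ in case (i) and $\ell^*\le-1$ in case (ii). A further rescaling makes this gap as large as we wish. ∎

**Theorem 5.7** *There are fixed data in $\mathcal P$, a rational $\ell<0$ and a computable sequence of rational points $x_j$ such that:*

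*(i) $B(x_j,1)\subset E_\ell$ if the $j$-th Turing machine does not halt on the empty tape;*

*(ii) $B(x_j,1)\cap E_\ell=\emptyset$ if it does.*

**Proof.** Use the data (10)–(11) for the machine of (F1), with $k=10^{-12}$, and take $\varepsilon$ from Lemma 5.5. If $\kappa_j=(q,\nu)$, put $T=C_2\lceil|2^\nu|\rceil$ and $x_j=x^{\kappa_j,T}$, where $C_2$ is a large integer independent of $j$. If the run from $\kappa_j$ is infinite, then $B(x_j,\varepsilon)\subset E_{-k}$ by Lemma 5.5.

Conversely, suppose that an admissible plan starts in this ball at time $T$. We check (14) with an $M$ that depends neither on $j$ nor on $C_2$, once $C_2$ is large.

- Since $y=0$ at $x_j$, (12) bounds $w(T)$. So the constants in Lemmas 5.2 and 5.3 are uniform.
- We have $\Xi(T)=O(T^3)$, $N\Xi(T)=O(T)$ and $N^2\Xi(T)=O(1)$. These give the bounds on $\Xi$ and $N^2\Xi$.
- By (13), $\tau(t)\ge t^2/2-Ct\ge t^2/4$.
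- Lemma 5.3 at time $T$ gives $|R|e^{T/4}\ge2^T-C$, so $|R|\ge1$.

By Lemma 5.4, $z$ is an $M'$-solution on $[T+8,+\infty)$, with $M'$ uniform as well. The stocks of $e^{sN}z^{\kappa_j,T}$ do not depend on $s$. Hence the stocks of $z(T+8)$ are within $O(1)$ of those of $z^{\kappa_j,T}$. For large $C_2$, Lemma 4.3 shows that the run from $\kappa_j$ is infinite. Rescaling by $1/\varepsilon$ completes the proof. ∎

**Remark 5.8** A $\Sigma_2^0$-hard set is not recursively enumerable, and neither is its complement. So neither feasibility nor infeasibility on $\mathcal P$ admits a complete system of finite, mechanically checkable certificates. ∎

**Remark 5.9** The controls built in Lemma 5.5 can be taken of norm at most one, before rescaling. Both theorems therefore remain true when the controls are restricted to a suitable closed ball. In that case Assumptions 2.1 and 2.2 of [Barucci, Gozzi and Święch, 1998] hold literally. ∎

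## 6 Examples

In Sections 6.1–6.3 the eigenvalues of $A$ have real part less than $1/2$, and strategies are square integrable with weight $e^{-t}$. Then $e^{-t/2}x(t)$ is square integrable and tends to zero, which justifies the integrations by parts.

### 6.1 Optimal investment with several capital goods

A firm has capital $x$, investment $u$, technology $\dot x=Ax+u$, and profit flow $\langle p,x\rangle-\langle b,u\rangle-|u|^2$. Put
$$\bar p=(I-A^\top)^{-1}p,\qquad a=(\bar p-b)/2,\qquad c=u-a.$$
The continuation profit at time $t$ is $\langle\bar p,x(t)\rangle+|a|^2-w(t)$. Thus a quadratic outside option $\overline D$ leads to the problem of Section 2 with
$$D(x)=\overline D(x)-\langle\bar p,x\rangle-|a|^2,$$
and the Hessians of $D$ and $\overline D$ coincide. Every element of $\mathcal P$ arises in this way.

For $n=1$, $A=-\mu<0$ and a constant $\overline D$, Theorem 3.1 says that a plan exists exactly when
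$$\overline D\le\frac{\bar p\,a}{\mu}+a^2+\frac{\bar p^{\,2}}{4\mu^2}.$$
In our normalization this is the last threshold in Proposition 6.4 of [Barucci, Gozzi and Święch, 1998].

Theorems 5.6 and 5.7 survive the additional requirement $x\ge0$. Add coordinates obeying $\dot x_*=x_*/3+c_*$, which do not enter $D$, until the dimension is a larger perfect square $n'$. They do not affect feasibility. A rational reflection maps one of the new unit vectors to $(1,\dots,1)/\sqrt{n'}$ and preserves the cost. The plans of Lemma 5.5 are bounded by $C2^Te^{(t-T)/4}$. They therefore stay in the positive orthant if that new coordinate starts from a large multiple of $2^T$.

### 6.2 A constant outside option

For a quadratic polynomial $G$, consider the state equation (1) with running payoff
$$f_G(x,c)=-|c|^2+\langle\nabla G(x),Ax+a+c\rangle-G(x).$$
The continuation value is $-w(t)-G(x(t))$. So the first best value function is $-G$, and the outside option $D-G$ gives the same admissible plans as (2).

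Take $G=D_0$. Then the conclusions of Theorems 5.6 and 5.7 hold for problems whose outside option is the *constant* $\ell$. The payoff is quadratic and strictly concave in the control, though not jointly concave.

### 6.3 An outside option which is a value function

Let $W$ be the rational positive definite solution of $WA+A^\top W-W=-I$. Take $G(x)=\epsilon\langle Wx,x\rangle$, with $\epsilon$ rational and $0<\epsilon<\|W\|^{-2}$. The quadratic part of $f_G$ is
$$-|c|^2-\epsilon|x|^2+2\epsilon\langle Wx,c\rangle,$$
which is negative definite.

The number $\eta$ in (11) can be decreased without changing $A$. For small $\eta$, the payoff $f_{G-D}$ is strictly concave too. Its first best value function is $D-G$, which is precisely the outside option attached to $f_G$. Hence the conclusions of Theorems 5.6 and 5.7 hold for a strictly concave quadratic payoff, with an outside option equal to the value function of a second strictly concave quadratic problem with the same technology.

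### 6.4 An economy without growth

In Theorem 5.7 growth can be traded for one exogenous state variable $s$. Consider the stable system
$$\dot s=-s/3,\qquad\dot{\tilde x}=(A-\tfrac13I)\tilde x+sa+\tilde c,$$
with payoff $-|\tilde c|^2$, discount rate $1/3$ and outside option $D_0(\tilde x)+\ell s^2$. For $s>0$, the substitution $x=\tilde x/s$, $c=\tilde c/s$ gives back (1) and (2). So $(\tilde x,s)$ is feasible exactly when $\tilde x/s\in E_\ell$.

By Section 5.2, $x(t)=O(e^{t/4})$, and hence all these admissible trajectories tend to the origin. The feasible region is a cone. The halting problem is therefore encoded by a computable sequence of small balls inside the unit ball, each contained in the region or disjoint from it. Here the outside option has two negative eigenvalues, and $s$ is not controlled.

## 7 Conclusions

An incentive constraint whose outside option depends only on the state can be replaced by a state constraint. We have shown that this replacement cannot in general be carried out by an algorithm, even for the investment problem with quadratic adjustment costs. For the highest sustainable level of a quadratic outside option the dividing line is exact. The level can be computed in polynomial time when the Hessian has no negative eigenvalue, and it cannot be approximated when there is one.

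We have not determined the smallest dimension in which Theorem 5.7 holds; that of our example is very large. We also leave open the case in which $A$ is stable and every state is controlled, and the decidability of exact membership in $E_\ell$ when the outside option is convex.

## References

[arXiv:2612.44214] Uniform stability of continuous-time switched linear systems is undecidable. Preprint, arXiv:2612.44214.

[Asarin et al., 1995] Asarin, E., Maler, O. and Pnueli, A. (1995). Reachability analysis of dynamical systems having piecewise-constant derivatives. *Theoretical Computer Science*, 138:35–65.

[Barucci, Gozzi and Święch, 1998] Barucci, E., Gozzi, F. and Święch, A. (1998). Incentive compatibility constraints and dynamic programming in continuous time. Report n. 129, Università di Pisa. Published in *Journal of Mathematical Economics*, 34:471–508 (2000). We follow the numbering of the report.

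[Blondel et al., 2001] Blondel, V.D., Bournez, O., Koiran, P., Papadimitriou, C.H. and Tsitsiklis, J.N. (2001). Deciding stability and mortality of piecewise affine dynamical systems. *Theoretical Computer Science*, 255:687–696.

[Dantam and Pouly, 2021] Dantam, M. and Pouly, A. (2021). On the decidability of reachability in continuous time linear time-invariant systems. *Proceedings of HSCC 2021*; arXiv:2006.09132.

[Fijalkow et al., 2019] Fijalkow, N., Ouaknine, J., Pouly, A., Sousa-Pinto, J. and Worrell, J. (2019). On the decidability of reachability in linear time-invariant systems. *Proceedings of HSCC 2019*; arXiv:1802.06575.

[Gale, 1967] Gale, D. (1967). On optimal development in a multi-sector economy. *Review of Economic Studies*, 34:1–18.

[Graça et al., 2008] Graça, D.S., Campagnolo, M.L. and Buescu, J. (2008). Computability with polynomial differential equations. *Advances in Applied Mathematics*, 40:330–349.

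[Heemels et al., 2000] Heemels, W.P.M.H., Schumacher, J.M. and Weiland, S. (2000). Linear complementarity systems. *SIAM Journal on Applied Mathematics*, 60:1234–1269.

[Kurtz and Simon, 2007] Kurtz, S.A. and Simon, J. (2007). The undecidability of the generalized Collatz problem. *Proceedings of TAMC 2007*, Lecture Notes in Computer Science, 4484:542–553.

[Löfberg, 2026] Löfberg, J. (2026). The global asymptotic stability problem for linear MPC is undecidable. Preprint, arXiv:2609.09930.

[Minsky, 1967] Minsky, M.L. (1967). *Computation: Finite and Infinite Machines.* Prentice-Hall, Englewood Cliffs.

[Pólik and Terlaky, 2007] Pólik, I. and Terlaky, T. (2007). A survey of the S-lemma. *SIAM Review*, 49:371–418.

[Rustichini, 1998] Rustichini, A. (1998). Dynamic programming solution of incentive constrained problems. *Journal of Economic Theory*, 78:329–354.

[Zhang et al., 2022] Zhang, H., Cheng, Y. and Conitzer, V. (2022). Efficient algorithms for planning with participation constraints. *Proceedings of the 23rd ACM Conference on Economics and Computation*.
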